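# AUTOMATIC STEP SIZES WITH REDISTRIBUTED TOLERANCES FOR FORTIFIED DESCENT IN MONOTROPIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Monotropic programming deals with separable convex costs under linear constraints. Its standard form is

$$\text{(P)}\qquad \text{minimize}\quad F(x)=\sum_{j=1}^n f_j(x_j)\quad\text{over}\quad x\in\mathcal C .$$

Here $\mathcal C$ is a subspace of $R^n$, and each $f_j$ is a closed proper convex function on $R$, finite on an interval $C_j$ and $+\infty$ elsewhere. Linear programs and flow problems with convex arc costs can be written this way. We assume throughout that $\inf(P)$ is finite. The *gap* of a feasible $x$ is $F(x)-\inf(P)$, and $x$ is $\delta$*-optimal* if its gap is at most $\delta$.

In Rockafellar's fortified descent method [2], a combinatorial test either certifies $\delta$-optimality or supplies a direction. He showed in [3] that an explicit step along any such direction lowers $F$ by more than $\delta/n$. Our purpose is to replace $n$ in this guarantee, on the average, by a multiple of $d\log(2n/d)$, where $d=\dim\mathcal C$. The test stays the same, every step is a descent along the direction supplied, and the step rule involves no line search and no matrices.

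The improvement is proved for problems whose set of optimal solutions is nonempty and bounded. For these, $O(d\log(2n/d))$ iterations per halving of the gap suffice in the long run. Suppose in addition that the starting point is interior to the intervals $C_j$, or that the directions are elementary and the costs Lipschitzian. Then an initial gap of at most $\Gamma$ is reduced to $\delta$ in

$$O\big(d\,\log(2n/d)\,\log(2n\kappa\Gamma/\delta)\big)$$

iterations, where $\kappa$ is an explicit condition number.

We begin by describing the test, allowing each index its own tolerance $\varepsilon_j>0$. For feasible $x$, the sets

$$[\lambda_j^-,\lambda_j^+]=\{v_j\in R\mid f_j(x_j+s)\ge f_j(x_j)+v_js-\varepsilon_j\ \text{ for all } s\}\tag{1}$$

are nonempty closed intervals, possibly unbounded [1, §23]. Let $\mathcal D=\mathcal C^\perp$. By [1, Theorem 22.6], exactly one of the following holds:

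$$\exists\, v\in\mathcal D\quad\text{with}\quad \lambda_j^-\le v_j\le\lambda_j^+\ \text{ for all } j,\tag{2}$$

$$\exists\, z\in\mathcal C\quad\text{with}\quad \sum_{j:z_j>0}\lambda_j^+z_j+\sum_{j:z_j<0}\lambda_j^-z_j<0.\tag{3}$$

In (3) one can take $z$ to be *elementary*, that is, of minimal support among the nonzero vectors of $\mathcal C$. A *test* is one call to a routine that returns such a $v$ or $z$. Unless otherwise stated, the routine may return any solution. In case (2), adding the inequalities in (1) gives

$$F(x)-\inf(P)\le\sum_j\varepsilon_j.\tag{4}$$

In case (3), consider an index with $z_j\ne0$, and let $\lambda_j$ be the endpoint that multiplies $z_j$. It is necessarily finite. The convex function

$$\varphi_j(s)=f_j(x_j+s)-f_j(x_j)-\lambda_js+\varepsilon_j\tag{5}$$

is nonnegative, and $\varphi_j(0)=\varepsilon_j$. One can choose $s_j$ with the sign of $z_j$ so that

$$\begin{aligned}&\text{either } s_j \text{ is finite and } \varphi_j(s_j)=0,\\ &\text{or } s_j \text{ is infinite and } \varphi_j \text{ is nonincreasing in the direction of } z_j.\end{aligned}\tag{6}$$

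Indeed, for $z_j>0$ the slope $\lambda_j$ is the infimum of $[f_j(x_j+s)-f_j(x_j)+\varepsilon_j]/s$ over $s>0$. This quotient is lower semicontinuous and tends to $+\infty$ as $s\downarrow0$. Its infimum is therefore either attained or equal to the limiting slope of $f_j$ at $+\infty$. The case $z_j<0$ is symmetric.

Rockafellar's step size is

$$\bar t=\min\{s_j/z_j\mid z_j\neq0\}>0.\tag{7}$$

It is finite, since otherwise (6) would give $F(x+tz)\le F(x)+t\sum\lambda_jz_j\to-\infty$. We call an index attaining the minimum *critical*.

**THEOREM 1** [2], [3]

*Let $x$ be feasible and let all tolerances equal $\varepsilon>0$. If* (2) *holds, $x$ is $n\varepsilon$-optimal. If $z$ satisfies* (3), *then $F(x+\bar tz)<F(x)-\varepsilon$.*

If one starts from $\varepsilon=\Gamma/n$ and halves $\varepsilon$ whenever (2) occurs, this gives a $\delta$-optimal solution in $O(n\log(2\Gamma/\delta))$ tests. Later methods for (P) include those of Karzanov and McCormick [4] for unimodular spaces, Tseng [5], and Chubanov [6]. The last is a polynomial descent method driven by systems of linear inequalities.

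For linear programs, Wallacher's minimum ratio rule contracts the gap by the factor $1-1/n$; see [7] and, for a recent use, [8]. The best elementary step contracts it by $1-1/d$. That step is NP-hard to find, however, and the polynomial substitute in [9] begins by solving the linear program. We know of no earlier step rule for a general subspace that accepts arbitrary answers to the test and needs fewer than order $n$ steps per halving.

The idea of reweighting the terms of a problem so that the dimension replaces their number is taken from Clarkson [10] and from Lee and Sidford [11]. One of our two updates is a multiplicative one of Clarkson's kind, mixed with uniform weights as in Herbster and Warmuth [12]. Keeping combinatorial steps away from the boundary goes back to Wallacher and Zimmermann [13]; see also [14]. Volume as a measure of progress is familiar from cutting plane methods and is applied to sums of convex functions in [15]. Newton and cutting plane methods have iterations of a different nature, and we make no claim about running time relative to them.

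## Step Size Rule with Redistributed Tolerances

From now on $d$ may be any integer with $\max\{1,\dim\mathcal C\}\le d\le n$. Put

$$\ell=\log_2(2n/d),\qquad c=\frac1{4\ell},\tag{8}$$

so that $1\le\ell\le n$. Given $z$ as in (3), we move to $x'=x+\Delta$, where $\Delta=c\,\bar t\,z$, and record the numbers

$$u_j=\bar tz_j/s_j,\qquad p_j=\lambda_j\Delta_j-[f_j(x_j')-f_j(x_j)].\tag{9}$$

Both are taken to be $0$ when $z_j=0$, and $u_j=0$ when $s_j$ is infinite. Thus $0\le u_j\le1$, with $u_j=1$ at a critical index.

For $z_j\neq0$, convexity and (6) give $\varepsilon_j-p_j=\varphi_j(\Delta_j)\le(1-cu_j)\varepsilon_j$. Together with (3), this shows that $x'$ is feasible and

$$p_j\ge cu_j\varepsilon_j,\qquad F(x)-F(x')>\sum_jp_j.\tag{10}$$

So $p_j$ is the share of the descent due to index $j$, while $u_j$ measures how near $j$ came to limiting the step. We shall raise the tolerance of $j$ on both accounts. The tolerances have the form

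$$\varepsilon_j=\gamma(\alpha_j+\beta_j),\tag{11}$$

where $\gamma>0$ is the current *level*. Initially $\gamma=\gamma_0$, $\alpha_j=\beta_j=1/n$, and $x$ is a feasible solution $x^0$. An iteration consists of one test followed by one of two actions.

*If* (2) *holds*, stop when $2\gamma\le\delta$. Otherwise halve $\gamma$ and leave everything else unchanged.

*If* (3) *holds*, make the *step* from $x$ to $x'$. With $S=\sum_jp_j/\gamma$ and $Q=\sum_j\beta_ju_j$, replace the weights by

$$\alpha_j'=\frac{\alpha_j+p_j/\gamma}{1+S},\qquad \beta_j'=\frac{\beta_j(1+u_j)+Q/n}{1+2Q}.\tag{12}$$

Besides the test and the data (1), (6), an iteration needs one new value of each $f_j$ and $O(n)$ arithmetic operations. All $n$ intervals must be recomputed after a step, because all tolerances may change.

The update preserves the relations $\alpha_j>0$, $\beta_j\ge1/(2n)$ and $\sum\alpha_j=\sum\beta_j=1$. By (4), the outcome (2) therefore certifies a gap of at most $2\gamma$. By (10) and the existence of a critical index, every step satisfies

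$$\frac{F(x)-F(x')}{\gamma}>S\ge cQ\ge\frac1{8n\ell}.\tag{13}$$

To improve on (13), we assume that $K=\{y\in\mathcal C\mid F(y)\le F(x^0)\}$ is bounded. This is equivalent to the set of optimal solutions being nonempty and bounded [1, §8]. Let $K_j$ be the projection of $K$ on the $j$th axis, let $R_j$ be its length, and write

$$q_j(\xi,r)=f_j(\xi+r)+f_j(\xi-r)-2f_j(\xi)\qquad(\xi\in C_j).\tag{14}$$

As a function of $r$, this is convex, nonnegative and zero at $r=0$. Either of the following conditions on a number $\kappa\ge1$ will suffice.

**(A)** $q_j(x_j^0,R_j/\kappa)\le2\gamma_0$ for all $j$.

**(B)** Each $f_j$ has Lipschitz constant $L>0$ on $K_j$; every direction returned satisfies $|z_i|\le\chi|z_j|$ whenever $z_j\ne0$; and $\chi LR_j\le\kappa\gamma_0$ for all $j$.

Condition (A) does not restrict the directions. It holds for some $\kappa$ as soon as $x_j^0$ is interior to $C_j$ for every $j$ with $R_j>0$. Condition (B) allows a start on the boundary. For elementary directions, $\chi$ can be taken to be the circuit imbalance of $\mathcal C$ [16], which equals $1$ for networks.

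**THEOREM 2**

*Suppose $K$ is bounded and* (A) *or* (B) *holds. Let $x^1,\dots,x^N$ be the points reached by the first $N\ge1$ steps, let $\gamma_k$ be the level at the $k$th step, and let $h$ be the number of halvings before the $N$th step. Then the points are feasible, the values $F(x^k)$ decrease strictly, and*

$$\sum_{k=1}^N\frac{F(x^{k-1})-F(x^k)}{\gamma_k}\ \ge\ \frac{N}{495\,d\ell}-\frac1{15}\ln\big(34\cdot2^h\,n^4\kappa\big).\tag{15}$$

For a direct comparison with Theorem 1, take $\gamma_0=\delta/2$, so that no halving occurs. Then $N$ steps lower $F$ by at least $N\delta/(990\,d\ell)-(\delta/30)\ln(34n^4\kappa)$, where Theorem 1 gives $N\delta/n$. We have not tried to optimize the constants.

*Proof:*

Feasibility and strict descent are contained in (10). For (15), we shall attach to the current point a box whose section by $\mathcal C$ gains volume whenever a step achieves little descent.

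The box is built from radii $\rho_j\ge0$ which occur only in the analysis. They are halved when $\gamma$ is halved, and at a step they become

$$\rho_j'=\frac{(1-2cu_j)\rho_j+|\Delta_j|}{1+S}.\tag{16}$$

Suppose that the radii are started, at any moment of the run, from values $\rho_j^0$. Suppose also that for some number $M$, every subsequent step satisfies

$$|\Delta_j|\le M\rho_j^0\ \text{ for all } j,\qquad \rho_j\le4|s_j|\ \text{ for critical } j.\tag{17}$$

We first prove that if $N\ge1$ steps and $h$ halvings have been made since that moment, then

$$N\le33\,d\ell\,\Big[15\sum S+h\ln2+\ln(2+16n\ell M)\Big],\tag{18}$$

the sum being taken over those steps. Afterwards we show how to arrange (17).

Let $E$ be the subspace of all $y\in\mathcal C$ such that $y_j=0$ whenever $\rho_j^0=0$. By (17) it contains every step $\Delta$, so $1\le\dim E\le d$. For a vector $\sigma\ge0$, let $V(\sigma)$ be the volume in $E$ of

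$$Z(\sigma)=\{y\in E\mid |y_j|\le\sigma_j\text{ for all } j\}.$$

The function $V$ is nondecreasing in each argument. For $0<a\le1$ it has the following properties.

(i) $V(a\sigma)\ge a^dV(\sigma)$. This holds by homogeneity.

(ii) Multiplying a single $\sigma_j$ by $a$ leaves at least the fraction $a$ of the volume. This is clear if $y_j$ vanishes on $E$ or if $\dim E=1$. Otherwise let $A(\tau)$ be the volume of the section of $Z(\sigma)$ at $y_j=\tau$. Brunn's theorem [17, Lecture 5] says that $A^{1/(\dim E-1)}$ is concave on its support. Since $A$ is even, it is nonincreasing in $|\tau|$. Its integral over $|\tau|\le a\sigma_j$ is therefore at least $a$ times its integral over $|\tau|\le\sigma_j$.

(iii) If $y\in E$, $y_j\ne0$ and $\sigma_j>0$, then $V(\sigma+|y|)\ge(1+|y_j|/\sigma_j)V(\sigma)$, where $|y|$ is taken componentwise. Indeed, $Z(\sigma+|y|)$ contains $Z(\sigma)+[-y,y]$. Each nonempty chord of $Z(\sigma)$ parallel to $y$ has length at most $2\|y\|\sigma_j/|y_j|$, and adding the segment lengthens it by $2\|y\|$. Fubini's theorem gives the assertion.

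We follow the volume $V(\sigma)$ for

$$\sigma_j=\omega_j\rho_j,\qquad \omega_j=\min\{1,d\beta_j\}^{4c}.$$

Since $d\beta_j\ge d/(2n)=2^{-\ell}$ and $4c\ell=1$, we always have $\frac12\le\omega_j\le1$.

Consider one step. Call $j$ *heavy* if $d\beta_j>\frac12$. Put $a_j=2^{-4cu_j}$ for heavy $j$, and $a_j=1$ for the other indices. By (12) and (13),

$$\omega_j'\ge(1+2Q)^{-4c}\min\{1,d\beta_j(1+u_j)\}^{4c}\ge e^{-8S}\min\{1,d\beta_j(1+u_j)\}^{4c}.$$

For heavy $j$ this is at least $e^{-8S}\omega_j$. For any other $j$ we have $d\beta_j(1+u_j)\le1$ and $1+u_j\ge2^{u_j}$, so it is at least $e^{-8S}2^{4cu_j}\omega_j$. Moreover $1-2cu_j\ge2^{-4cu_j}$, because $1-\theta\ge4^{-\theta}$ on $[0,\frac12]$. In both cases, then,

$$(1-2cu_j)\,\omega_j'\ge e^{-8S}a_j\omega_j .$$

Combining this with (16), $\omega_j'\ge\frac12$ and $1+S\le e^S$, we obtain

$$\sigma_j'\ge e^{-9S}\big(a_j\sigma_j+\tfrac12|\Delta_j|\big).\tag{19}$$

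The sum of $u_j$ over the heavy indices is at most $2dQ$. Hence

$$\prod_ja_j\ge2^{-8dcQ}\ge e^{-6dS}.$$

At a critical index, $\rho_j^0>0$ by (17), and so $\sigma_j>0$. At that index (17) also gives

$$\tfrac12|\Delta_j|=\tfrac12c|s_j|\ge\tfrac18c\rho_j\ge\tfrac18c\,a_j\sigma_j .$$

Now apply to (19) first (i), then (iii) with $y=\Delta/2$, and then (ii) for each heavy index. The result is

$$V(\sigma')\ge e^{-15dS}\,(1+c/8)\,V(\sigma).\tag{20}$$

Here $\ln(1+c/8)\ge1/(32\ell+1)\ge1/(33\ell)$. By (i), a halving lowers $\ln V$ by at most $d\ln2$. The initial volume is positive, so the total increase of $\ln V$ is at least

$$\frac N{33\ell}-15d\sum S-hd\ln2 .$$

On the other hand, the radii stay bounded. Let $B=1+8n\ell M$, so that $M\le BS$ by (13). If $\rho_j\le B\rho_j^0$ before a step, then

$$\rho_j'\le\frac{B+M}{1+S}\,\rho_j^0\le B\rho_j^0 .$$

Thus $\sigma_j$ never exceeds $2B$ times its initial value. By (i), the total increase of $\ln V$ is at most $d\ln(2B)$. This proves (18).

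To arrange (17), we need two estimates in one variable. At any step, for $z_j\ne0$ and $r\ge0$,

$$q_j(x_j,r)\le2\varepsilon_j\quad\text{implies}\quad r\le3|s_j|,\tag{21}$$

$$q_j\big(x_j',\,(1-2cu_j)r+|\Delta_j|\big)\le q_j(x_j,r)+2p_j.\tag{22}$$

In proving these we may suppose that $z_j>0$ and that $q=q_j(x_j,r)$ is finite. Second differences are unaffected by affine terms, so they can be computed from $\varphi_j$. In particular, $\varphi_j(r)+\varphi_j(-r)=q+2\varepsilon_j$. Put $\theta=2cu_j\le\frac12$ and $r'=(1-\theta)r+\Delta_j$.

Suppose $s_j$ is finite. From $\varphi_j(0)=\varepsilon_j$, $\varphi_j(s_j)=0$ and convexity we get $\varphi_j(-r)\ge\varepsilon_j(1+r/s_j)$. Since $\varphi_j(r)\ge0$, it follows that $q\ge\varepsilon_j(r/s_j-1)$, which proves (21). Next, $2\Delta_j=\theta s_j$, so

$$\Delta_j+r'=(1-\theta)r+\theta s_j,\qquad \Delta_j-r'=(1-\theta)(-r)+\theta\cdot0 .$$

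Convexity yields

$$\varphi_j(\Delta_j+r')+\varphi_j(\Delta_j-r')\le(1-\theta)(q+2\varepsilon_j)+\theta\varepsilon_j\le q+2\varepsilon_j .$$

If $s_j$ is infinite, (21) is trivial. The two arguments $\Delta_j\pm r'$ are then $r+2\Delta_j$ and $-r$, and the same upper bound holds because $\varphi_j$ is nonincreasing. In either case, subtracting $2\varphi_j(\Delta_j)=2\varepsilon_j-2p_j$ gives (22). For $z_j=0$, (22) holds trivially.

It follows that the property

$$q_j(x_j,\rho_j)\le2\gamma\alpha_j\quad\text{for all } j\tag{23}$$

persists if it holds initially. At a step, the right side of (22) with $r=\rho_j$ is at most $2\gamma\alpha_j+2p_j=2\gamma(1+S)\alpha_j'$. By convexity, dividing the radius by $1+S$ as in (16) divides this bound by $1+S$. The same reasoning with the factor $2$ covers a halving. Since $\gamma\alpha_j\le\varepsilon_j$, radii satisfying (23) obey $\rho_j\le3|s_j|$ whenever $z_j\ne0$, by (21).

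Under (A), take $\rho_j^0=R_j/(n\kappa)$. Convexity gives $q_j(x_j^0,\rho_j^0)\le2\gamma_0/n$, which is (23). The second part of (17) follows.

Under (B), take $\rho_j^0=R_j/(2n^2\kappa)$. Let $\hat\rho_j$ be the radii generated by the same recursion from the initial values $0$. They satisfy (23), so $\hat\rho_j\le3|s_j|$ at a critical index. The difference $\rho_j-\hat\rho_j$ is nonnegative, does not increase at a step, and is halved with $\gamma$. Therefore

$$\rho_j-\hat\rho_j\le\rho_j^0\,\frac{\gamma}{\gamma_0}\le\frac{\gamma}{2n^2\chi L}.$$

At a critical index, (13) and (B) give

$$\frac{\gamma}{8n\ell}<F(x)-F(x')\le nL\chi|\Delta_j|=\frac{nL\chi|s_j|}{4\ell}.$$

Hence $\rho_j-\hat\rho_j\le|s_j|$, and again the second part of (17) holds.

In both cases the iterates lie in $K$, so $|\Delta_j|\le R_j$. The first part of (17) thus holds with $M=2n^2\kappa$, and then $2+16n\ell M\le34n^4\kappa$. Inequality (15) now follows from (18) and the first inequality in (13). ∎

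The theorem translates into iteration counts as follows.

**THEOREM 3**

*Let $\Gamma\ge F(x^0)-\inf(P)$, $0<\delta\le\Gamma$ and $H=\lceil\log_2(2\Gamma/\delta)\rceil$. Started at $\gamma_0=\Gamma$, the method stops with a $\delta$-optimal solution after $N+H+1$ tests, where the number $N$ of steps is bounded as follows.*

(a) *In all cases, $N\le8n\ell(4H+1)$.*

(b) *If $K$ is bounded and* (A) *or* (B) *holds, then*

$$N\le33\,d\ell\,\big[61H+15+\ln(34n^4\kappa)\big].$$

(c) *Suppose only that $K$ is bounded, and fix any run continued without the stopping rule. Then the number of steps it makes before certifying accuracy $\delta$ is at most $2013\,d\ell H+N_0$, where $N_0$ depends on the run but not on $\delta$.*

*Proof:*

The levels are $\Gamma2^{-i}$ for $i=0,\dots,H$, and each ends with one outcome (2). The gap is at most $\gamma$ on entering the first level. By (4), it is at most $4\gamma$ on entering any later one. The relative descents $[F(x)-F(x')]/\gamma$ therefore total at most $4H+1$. Now (a), and with it termination, follows from (13). Part (b) follows from (15), since $h\le H$.

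For (c), start the radii from $0$, so that (23) and the second part of (17) hold throughout. Let $J$ be the set of indices whose coordinate changes at least once in the run. After finitely many steps, each of these coordinates has changed, and then $\rho_j>0$ for all $j\in J$ by (16). Take the radii at that moment as $\rho^0$. Since $|\Delta_j|\le R_j$ for $j\in J$ and $\Delta_j=0$ otherwise, the first part of (17) holds for some finite $M$. Apply (18) to the remaining steps, with $\sum S\le4H+1$ and $h\le H$. ∎

For $d=n$, part (a) recovers the order $n\log(2\Gamma/\delta)$. Alternating this run with the run for $d=\dim\mathcal C$ attains the better of the two counts within a factor of $2$. We have not obtained a bound like (b) that is free of $\kappa$.

The factor $d$ per halving cannot be avoided in general with elementary directions. Let $\mathcal C=R^d\times\{0\}$, with $f_j(\xi)=(\xi-1)^2$ for $j\le d$ and $f_j=0$ otherwise. An elementary step changes only one coordinate, so halving the gap at $x=0$ takes at least $d/2$ steps.

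Two further examples show that (b) could not come from a sharper analysis of the rule in Theorem 1. In both, $n\ge9$ and $\Gamma=1$.

First let $\mathcal C$ consist of the vectors $(\xi,\dots,\xi)$. Let $f_1(\xi)=\xi^2$, let the other $f_j$ be the indicator function of $[0,\infty)$, and start at $\xi=1$. For a common tolerance $\varepsilon$,

$$\lambda_1^-=2\xi-2\sqrt\varepsilon,\qquad \lambda_j^-=-\varepsilon/\xi\quad(j>1).$$

Thus (3) requires $z<0$ and $(n-1)\varepsilon<2\xi^2$. As $s_1=-\sqrt\varepsilon$, the step (7) reduces $\xi$ by less than $\xi\sqrt{2/(n-1)}$. However $\varepsilon$ is varied, $\Omega(\sqrt n\log(1/\delta))$ steps are needed. Condition (A) holds with $\kappa=1$, so the new rule needs only $O(\log n\,\log(n/\delta))$.

Next let $\mathcal C$ consist of the vectors $(\xi,\dots,\xi,x_n)$. For $j<n$, let $f_j(\xi)=\xi/(n-1)$ on $C_j=[0,\infty)$, and let $f_n$ be the indicator function of $[-1,1]$. For a common tolerance $\varepsilon$, put $T=(n-1)\varepsilon$. The gap is $\xi$, and (2) holds exactly when $\xi\le T$.

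Suppose $\xi\ge\frac32T$ and $4\varepsilon\le\tau\le\xi$, and let $b$ be an endpoint of $[-1,1]$ farthest from $x_n$. For the nonelementary direction $z=(-\tau,\dots,-\tau,\,b-x_n)$, the sum in (3) is

$$-\tau(1-T/\xi)+\varepsilon<0 .$$

Both (7) and an exact line search give the step size $1$, which lowers $\xi$ by $\tau$.

Start at $\xi=1=2T$ and $x_n=0$. The routine can choose $\tau=4\varepsilon$ for $\lfloor(n-1)/8\rfloor$ steps and then choose $\tau=\xi-T$. Once $\varepsilon$ is halved, the situation repeats. The method with a common, successively halved tolerance therefore takes $\Omega(n\log(1/\delta))$ steps, even with exact line search. Here $\dim\mathcal C=2$ and (A) holds with $\kappa=2$, so the new rule again takes $O(\log n\,\log(n/\delta))$ steps, whatever the routine returns.

## Application to the Dual Problem

When $\mathcal C$ is defined by a few equations, its dimension is large but that of $\mathcal D$ is small. It is then better to apply the rule to the dual problem, which we write as

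$$\text{(D)}\qquad\text{minimize}\quad G(v)=\sum_{j=1}^ng_j(v_j)\quad\text{over}\quad v\in\mathcal D,$$

where $g_j(v_j)=-\inf_\xi\{f_j(\xi)-v_j\xi\}$. The intervals (1) for this problem are

$$[\mu_j^-,\mu_j^+]=\{\xi\mid f_j(\xi)-v_j\xi\le-g_j(v_j)+\varepsilon_j\}.\tag{24}$$

The test now asks for an $x\in\mathcal C$ with $\mu_j^-\le x_j\le\mu_j^+$ for all $j$. If it finds one, adding the inequalities in (24) gives $F(x)\le-G(v)+2\gamma$. Since $-G(v)\le\inf(P)$, the last test of a dual run produces a $\delta$-optimal solution to (P).

Rockafellar [3] observed that the dual counterparts of the $s_j$ can be read off from the slopes of $f_j$ at the ends of (24). The only further data needed in (9) and (12) are the values of $g_j$ at the old and new points, and these are computed anyway in forming (24). The new rule can thus also be carried out without constructing the conjugate functions.

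For problems with bounded variables, condition (A) holds at $v=0$ with a constant determined by the primal data.

**THEOREM 4**

*Let $\mathcal C$ be defined by $m\ge1$ independent equations, and let each $C_j$ be a compact interval of length at most $U$. Suppose there exist $\hat x\in\mathcal C$ and $\eta>0$ with $\hat x_j\pm\eta\in C_j$ for all $j$. Let*

$$\Gamma\ge\sum_j\Big(\max_{C_j}f_j-\min_{C_j}f_j\Big),\qquad 0<\delta\le\Gamma .$$

*Apply the method to* (D) *with $d=m$, starting from $v=0$ at level $\Gamma$. Whatever directions are returned, it produces a $\delta$-optimal solution to* (P) *after*

$$O\Big(m\,\log\frac{2n}{m}\,\log\frac{nU\Gamma}{\eta\delta}\Big)$$

*tests. Neither $\hat x$ nor $\eta$ needs to be known.*

*Proof:*

Taking $\xi=\hat x_j\pm\eta$ in the definition of $g_j$ gives

$$g_j(v_j)\ge v_j\hat x_j+\eta|v_j|-\max_{C_j}f_j .$$

For $v\in\mathcal D$, the terms $v_j\hat x_j$ add up to zero. Since $g_j(0)=-\min f_j$, we obtain

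$$G(v)\ge G(0)-\Gamma+\eta\sum_j|v_j| .$$

Hence (D) has a finite optimal value, and the initial gap is at most $\Gamma$. The initial level set is bounded, with projections of length $R_j\le2\Gamma/\eta$.

For $r\ge0$ we also have $g_j(r)\le g_j(0)+r\max C_j$ and $g_j(-r)\le g_j(0)-r\min C_j$. Therefore

$$g_j(r)+g_j(-r)-2g_j(0)\le Ur .$$

So (A) holds for (D) with $\kappa=U/\eta\ge2$, and Theorem 3(b) gives the stated count. ∎

## References

1. R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

2. R.T. Rockafellar, "Monotropic programming: descent algorithms and duality", in *Nonlinear Programming 4* (O.L. Mangasarian et al., editors), Academic Press, 1981, 327–366.

3. R.T. Rockafellar, "Automatic step sizes for the fortified descent algorithms in monotropic programming", in *Mathematical Programming* (R.W. Cottle, M.L. Kelmanson and B. Korte, editors), North-Holland, 1984.

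4. A.V. Karzanov and S.T. McCormick, "Polynomial methods for separable convex optimization in unimodular linear spaces with applications", *SIAM J. Comput.* 26 (1997), 1245–1275.

5. P. Tseng, "An ε-out-of-kilter method for monotropic programming", *Math. Oper. Res.* 26 (2001), 221–233.

6. S. Chubanov, "A polynomial-time descent method for separable convex optimization problems with linear constraints", *SIAM J. Optim.* 26 (2016), 856–889.

7. S.T. McCormick and A. Shioura, "Minimum ratio canceling is oracle polynomial for linear programming, but not strongly polynomial, even for networks", *Oper. Res. Lett.* 27 (2000), 199–207.

8. D. Dadush, S. Kober and Z.K. Koh, "On circuit diameter and straight line complexity", arXiv:2602.05699, 2026.

9. S. Borgwardt, C. Brand, A.E. Feldmann and M. Koutecký, "A note on the approximability of deepest-descent circuit steps", arXiv:2010.10809, 2020.

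10. K.L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small", *J. ACM* 42 (1995), 488–499.

11. Y.T. Lee and A. Sidford, "Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves", arXiv:1910.08033, 2019.

12. M. Herbster and M.K. Warmuth, "Tracking the best expert", *Machine Learning* 32 (1998), 151–178.

13. C. Wallacher and U. Zimmermann, "A combinatorial interior point method for network flow problems", *Math. Programming* 56 (1992), 321–335.

14. L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time", arXiv:2203.00671, 2022.

15. S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity", arXiv:2208.03811, 2022.

16. D. Dadush, Z.K. Koh, B. Natura and L.A. Végh, "On circuit diameter bounds via circuit imbalances", arXiv:2111.07913, 2021.

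17. K. Ball, "An elementary introduction to modern convex geometry", in *Flavors of Geometry* (S. Levy, editor), Cambridge University Press, 1997, 1–58.
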